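\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[Oracle complexity of relative-error forward-backward iterations]{The oracle complexity of relative-error forward-backward iterations in smooth convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, the work needed to run the relative-error forward-backward iteration, an explicit case of the inexact warped resolvent method of Marcavillaca and Rold\'an. The objective is a sum $f+h$ of smooth convex functions, and the backward step on $f$ must be approximated from gradients of $f$. The step-size is constant and at most the inverse Lipschitz constant of $\nabla h$. Normalize the step-size and the initial distance to a solution to one, and let $\kappa\ge1$ be the Lipschitz constant of $\nabla f$ and $\sigma\le1/2$ the error tolerance. In unrestricted dimension, the number of gradients of $f$ needed to reach a small fixed-point residual $\varepsilon$ is
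\[
\varepsilon^{-1}+\sqrt\kappa\,\min\{\varepsilon^{-1},\sigma^{-1/3}\varepsilon^{-5/6}\}.
\]
The lower bound holds for quadratic $f$ and for every randomized inner solver, even with unlimited memory and full knowledge of $h$. It rests on a direct-sum theorem for linear systems with a common matrix. The upper bound, which uses additional gradients of $h$, lowers the exponent of $1/\varepsilon$ in the usual inner-outer estimate $\sqrt\kappa/\varepsilon$ to $5/6$, apart from one gradient per iteration. For the inexact Condat--V\~u method with a test on the primal displacement alone and $\sigma\le1/6$, we show that the cost per iteration stays of order at least $\sqrt\kappa$ on arbitrarily slow runs.
\end{abstract}

\maketitle

\section{Introduction}

Relative-error criteria allow a splitting method to replace an expensive resolvent by an approximation. Their convergence theory counts outer iterations, whereas most of the computing time can go into producing the approximations. We ask how small the total work can be made, for the following problem.

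\begin{pro}\label{pro:main}
Let $\H$ be a real Hilbert space and let $\kappa\ge1$. Let $f,h\colon\H\to\R$ be convex and differentiable, with $\nabla f$ $\kappa$-Lipschitz and $\nabla h$ $1$-Lipschitz. The problem is to minimize $F=f+h$, given a point $x_0$ such that $\|x_0-x^*\|\le1$ for some minimizer $x^*$.
\end{pro}

Marcavillaca and Rold\'an \cite{MR} derive inexact versions of several splitting methods from warped resolvents. Their test is of the type introduced by Solodov and Svaiter \cite{SS}. For Problem~\ref{pro:main}, their explicit forward-backward scheme \cite[Remark~4.6]{MR} is
\begin{equation}\label{eq:alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
\text{find } p_n\in\H \text{ such that}\\
\left\lfloor
\begin{array}{l}
e_n=p_n-x_n+\nabla f(p_n)+\nabla h(x_n)\\
\|e_n\|\le\sigma\|p_n-x_n\|
\end{array}\right.\\
x_{n+1}=p_n-e_n .
\end{array}\right.
\end{equation}
We have set the step-size to one. A constant step-size $\gamma$ is reduced to this case by replacing $(f,h,\sigma)$ with $(\gamma f,\gamma h,\gamma\sigma)$. We take $\sigma\in\,]0,1/2]$, for which the convergence conditions of \cite{MR} hold. Accuracy is measured by $\|x_n-Tx_n\|$, where $T=\prox_f\circ(\id-\nabla h)$.

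The exact method reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations. An accelerated inner solver evaluates $T$ with about $\sqrt\kappa$ gradients, so the total is $\sqrt\kappa/\varepsilon$ up to logarithms. In the experiments of \cite{MR}, $f$ is quadratic and the conjugate gradient method is restarted at each outer iteration. However, \eqref{eq:alg} does not prescribe how $p_n$ is found. One may extrapolate earlier steps, recycle Krylov spaces \cite{Parks}, or use the freedom in $e_n$ to steer the iterates.

The outer complexity of relative-error methods is well understood \cite{MS}. Alves, Lorenz, and Naldi point out the difficulty of accounting for the inner iterations as well \cite[Remark~2.8]{ALN}. Methods with a fixed number of inner steps \cite{ChenLoris,LXY} and sliding methods \cite{LanOuyang} have controlled inner costs, but they do not enforce the test in \eqref{eq:alg}. Classical lower bounds \cite{Nem} concern the task of solving the problem by any means. They give the order $\sqrt{\kappa/\varepsilon}$, which accelerated methods attain up to a logarithm \cite{Nes}.

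We prove that the cost of the best implementation of \eqref{eq:alg} is, up to logarithmic factors,
\begin{equation}\label{eq:N}
\mathcal N(\kappa,\sigma,\varepsilon)=\frac1\varepsilon+\sqrt\kappa\,\min\Big\{\frac1\varepsilon,\frac1{\sigma^{1/3}\varepsilon^{5/6}}\Big\}.
\end{equation}
For fixed $\sigma$ and large $\kappa$, the exponent of $1/\varepsilon$ is therefore $5/6$. Work can be shared between outer iterations, with a polynomial gain, but no inner solver brings the method to the accelerated exponent $1/2$. A tolerance $\sigma\le\sqrt\varepsilon$ gains at most logarithmic factors over accurate resolvents. We are not aware of an earlier determination of this exponent.

Section~\ref{sec:pre} contains the basic estimates. In Section~\ref{sec:main} we prove the lower bound (Theorem~\ref{teo:lower}) and the upper bound (Theorem~\ref{teo:upper}). Section~\ref{sec:pd} treats the primal-dual scheme used in the tomography experiment of \cite{MR}, and Section~\ref{sec:conclu} lists what remains open.

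\section{Preliminaries}\label{sec:pre}

Constants hidden in $O(\cdot)$ are absolute. In the context of Problem~\ref{pro:main}, we write
\[
\E(x)=\|\nabla F(x)\|^2\qquad\text{and}\qquad J_\lambda=(\id+\lambda\nabla F)^{-1}\quad(\lambda>0).
\]
The function $\phi=\frac12\|\cdot\|^2-h$ is convex with a $1$-Lipschitz gradient. The operator $\nabla h$ is $1$-cocoercive, and $\id-\nabla h$, $T$, and $J_\lambda$ are nonexpansive \cite{BC}. We also use the following property of Nesterov's method \cite[Section~2.2]{Nes}. On a $1$-strongly convex function with an $\ell$-Lipschitz gradient, it multiplies the distance to the minimizer by at most $\zeta\le1/2$ after $O(\sqrt\ell\log(\ell/\zeta))$ gradient evaluations.

The definition of $e_n$ gives $p_n=\prox_f(x_n-\nabla h(x_n)+e_n)$. Hence, whether or not the test holds,
\begin{equation}\label{eq:close}
\|p_n-Tx_n\|\le\|e_n\|.
\end{equation}
Monotonicity of $\nabla f$ and cocoercivity of $\nabla h$ yield $\scal{x_n-x_{n+1}}{p_n-x^*}\ge-\frac14\|x_n-p_n\|^2$. When the test holds, this gives the usual Fej\'er inequality
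\begin{equation}\label{eq:fejer}
\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2\ge\tfrac12\|x_n-p_n\|^2-\|e_n\|^2\ge0 .
\end{equation}

Set $\Phi_1=T$ and $\Phi_\tau=J_\tau$ for integers $\tau\ge2$. A \emph{chain} is a sequence $X_{j+1}=\Phi_{\tau_j}X_j$. Its elapsed times are $t_j=\tau_0+\dots+\tau_{j-1}$. The first three items below are versions of classical estimates for proximal steps and gradient flows; see \cite{Guler} and \cite[Theorem~4.3.2]{AGS}.

\begin{lem}\label{lem:chain}
Let $(X_j)$ be a chain, let $j\ge1$, and let $z\in\H$. Then the following hold.
\begin{enumerate}
\item\label{ch0} $\E(X_j)\le\E(X_{j-1})$.
\item\label{ch1} $2t_j(F(X_j)-F(z))+t_j^2\E(X_j)\le\|X_0-z\|^2-\|X_j-z\|^2$.
\item\label{ch2} $\E(X_j)\le\E(z)+\|X_0-z\|^2/t_j^2$.
\item\label{ch3} If $t_j\ge2\lambda$, then $\E(X_0)-\E(J_\lambda X_0)\le4(\E(X_0)-\E(X_j))$.
\end{enumerate}
\end{lem}

\begin{proof}
For $y=\Phi_\tau x$ we claim that
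\begin{gather}
\tau^2\E(y)\le\|x-y\|^2\le\tau^2\E(x),\label{eq:one1}\\
2\tau(F(y)-F(z))+\tau^2\E(y)\le\|x-z\|^2-\|y-z\|^2.\label{eq:one2}
\end{gather}
If $\tau\ge2$, both follow from $x-y=\tau\nabla F(y)$ and convexity. If $\tau=1$, then $\nabla F(y)=\nabla\phi(x)-\nabla\phi(y)$ and $x=\prox_f(x+\nabla f(x))$, which give \eqref{eq:one1}. With $D_h$ and $D_\phi$ denoting Bregman distances, convexity gives $F(z)\ge F(y)-D_h(y,x)+\scal{x-y}{z-y}$. Moreover,
\[
D_h(y,x)=\tfrac12\|x-y\|^2-D_\phi(y,x)\le\tfrac12\|x-y\|^2-\tfrac12\E(y).
\]
This proves \eqref{eq:one2}. Taking $z=x$, we also obtain $F(x)-F(y)\ge\tau\E(y)$.

Item \ref{ch0} is contained in \eqref{eq:one1}. When $j$ increases by one, the left side of item \ref{ch1} therefore increases by at most $2\tau_j(F(X_{j+1})-F(z))+\tau_j^2\E(X_{j+1})$. Thus item \ref{ch1} follows from \eqref{eq:one2}. Item \ref{ch2} follows because $2t_j(F(X_j)-F(z))+\|X_j-z\|^2\ge-t_j^2\E(z)$.

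For item \ref{ch3}, put $Y=J_\lambda X_0$ and $v=\nabla F(Y)$. We have $X_0-Y=\lambda v$ and $\|X_0-X_j\|\le t_j\sqrt{\E(X_0)}$. Hence
\begin{align*}
t_j\E(X_j)&\le F(X_0)-F(Y)+F(Y)-F(X_j)\\
&\le\lambda\scal{\nabla F(X_0)}{v}+\scal{v}{X_0-X_j}-\lambda\|v\|^2\\
&\le\frac{t_j+\lambda}2\big(\E(X_0)+\E(Y)\big)-\lambda\E(Y)
=t_j\E(X_0)-\frac{t_j-\lambda}2\big(\E(X_0)-\E(Y)\big).\qedhere
\end{align*}
\end{proof}

\section{Oracle complexity of the inexact iteration}\label{sec:main}

\begin{defi}\label{def:impl}
An \emph{implementation} of \eqref{eq:alg} is a possibly randomized procedure that knows $h$, $x_0$, $\kappa$, $\sigma$, and $\varepsilon$. It accesses $f$ only through \emph{calls} $v\mapsto(f(v),\nabla f(v))$. It selects the points $p_n$, and it spends one call on each of them, since the update uses $\nabla f(p_n)$. It \emph{reaches accuracy $\varepsilon$} once it has selected $p_0,\dots,p_{n-1}$ which pass the test and for which $\|x_n-Tx_n\|\le\varepsilon$.
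\end{defi}

Calls may be made at any points and at any time. Memory and all other computations are free.

\subsection{Several linear systems with one matrix}

The next result says that $k$ linear systems cost $k$ times as much as one, although a single product may mix information about all of them.

\begin{prop}\label{prop:sum}
Let $K>0$, and let $k\ge1$ and $M\ge0$ be integers. There exist $d$, orthonormal vectors $b_1,\dots,b_k\in\R^d$, and a random symmetric matrix $A$ with spectrum in $[1,1+K]$, with the following property. Let any adaptive randomized procedure form $M$ products $Av_1,\dots,Av_M$. Then, with probability at least $9/10$, all $y_1,\dots,y_k\in\operatorname{span}\{v_1,\dots,v_M\}$ satisfy
\begin{equation}\label{eq:sum}
\frac1k\sum_{i=1}^k\|Ay_i-b_i\|^2\ge\frac12\exp\Big(-\frac{4M}{k\sqrt K}\Big).
\end{equation}
The right side exceeds $1/4$ if $M\le k\sqrt K/6$.
\end{prop}

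\begin{proof}
\emph{The matrix.} Put $z=\exp(-2\operatorname{arsinh}K^{-1/2})$, so that $z\ge\exp(-2/\sqrt K)$. The map
\[
\lambda(w)=\frac{(1-zw)(1-z/w)}{(1-z)^2}
\]
sends the unit circle onto $[1,1+K]$, and $\lambda(z)=0$. Let $\omega$ be the image under this map of the Poisson probability measure of the point $z$. If $\pi$ is a polynomial of degree at most $M$ with $\pi(0)=1$, then $w^M\pi(\lambda(w))$ is a polynomial in $w$. The logarithm of its modulus is subharmonic, so
\begin{equation}\label{eq:jensen}
\int\ln|\pi|\,d\omega\ge M\ln z .
\end{equation}
Let $\lambda_0,\dots,\lambda_M$ and $\omega_0,\dots,\omega_M>0$ be the nodes and weights of the Gauss quadrature for $\omega$. It is exact up to degree $2M+1$.

Take $D=20k(M+1)^2$ and $\R^d=(\R^D)^{M+1}$. Let $A_0$ act on block $\nu$ as $\lambda_\nu\id$. Let $E$ consist of the first $k$ columns of the $D\times D$ identity matrix, and let block $\nu$ of the matrix $(b_1\,\cdots\,b_k)$ be $\sqrt{\omega_\nu}E$. Finally, set $A=UA_0U^\top$, where $U$ is Haar distributed on the group of orthogonal matrices that fix every $b_i$.

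\emph{The form of the queries.} We may condition on the random choices of the procedure. Put $\hat v_j=U^\top v_j$, and let $W_j$ be the span of $b_1,\dots,b_k,v_1,Av_1,\dots,v_j,Av_j$. After $j$ products, expose the restriction of $U^\top$ to $W_j$. Every orthogonal matrix with the same restriction produces the same first $j$ answers. Conditionally on what has been exposed, $U^\top$ is thus uniform among these matrices, and $v_{j+1}$ is determined.

If $v_{j+1}$ has a nonzero component orthogonal to $W_j$, then the image of this component under $U^\top$ has a uniform direction in $(U^\top W_j)^\perp$. We may generate this direction by projecting a new independent standard Gaussian vector $g_{j+1}\in\R^d$ onto that subspace. By induction,
\begin{equation}\label{eq:span}
\hat v_j\in\operatorname{span}\{b_1,\dots,b_k,\ g_1,\dots,g_j,\ A_0\hat v_1,\dots,A_0\hat v_{j-1}\},
\end{equation}
where $g_1,\dots,g_M$ are independent standard Gaussian vectors.

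Let $G_\nu$ be block $\nu$ of $(g_1\,\cdots\,g_M)$, and let $\Pi_\nu$ be the orthogonal projector onto its range. The mean of the squared Frobenius norm $\|\Pi_\nu E\|_{\mathrm F}^2$ is $kM/D$. By Markov's inequality, with probability at least $9/10$ we have $\|\Pi_\nu E\|^2\le1/2$ for every $\nu$. Assume from now on that this event occurs.

\emph{The determinant.} By \eqref{eq:span}, there are matrices $C$ and $C'$ and a strictly upper triangular $M\times M$ matrix $\Gamma$, all independent of $\nu$, such that block $\nu$ of $(\hat v_1\,\cdots\,\hat v_M)$ equals
\[
(\sqrt{\omega_\nu}EC+G_\nu C')(\id-\lambda_\nu\Gamma)^{-1}.
\]
Write $(y_1\,\cdots\,y_k)=(v_1\,\cdots\,v_M)B$ and define the $k\times k$ matrix
\[
R(\lambda)=\id-\lambda C(\id-\lambda\Gamma)^{-1}B .
\]
Its entries are polynomials of degree at most $M$. Since $\det(\id-\lambda\Gamma)=1$, Sylvester's identity gives
\[
\det R(\lambda)=\det\big(\id_M-\lambda(\Gamma+BC)\big).
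\]
Hence the determinant also has degree at most $M$, and it equals $1$ at $\lambda=0$.

Block $\nu$ of the matrix with columns $U^\top(b_i-Ay_i)$ is $\sqrt{\omega_\nu}ER(\lambda_\nu)$ plus a matrix whose columns lie in the range of $G_\nu$. Apply $\id-\Pi_\nu$ to it, and then use the exactness of the quadrature and the arithmetic-geometric mean inequality. We obtain
\[
\sum_i\|Ay_i-b_i\|^2\ge\frac12\sum_\nu\omega_\nu\|R(\lambda_\nu)\|_{\mathrm F}^2
=\frac12\int\|R\|_{\mathrm F}^2\,d\omega\ge\frac k2\int|\det R|^{2/k}\,d\omega .
\]
By Jensen's inequality and \eqref{eq:jensen}, the last integral is at least $z^{2M/k}$.
\end{proof}

\begin{rem}
\leavevmode
\begin{enumerate}
\item For $k=1$ and deterministic procedures, bounds of this kind go back to Nemirovsky \cite{Nem}. The simulation by Gaussian vectors follows the idea of the block Krylov reduction in \cite{Chewi}. A lower bound proportional to the number of requested vectors is known for eigenvector computation \cite{SER}. Here the factor $k$ comes from the degree of the determinant, through the realization formula of linear systems theory.
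\item It matters that the systems have the same matrix. If $v=(A+\id)b_1+Ab_2$, then $A^{-1}b_1=A^{-1}v-b_1-b_2$ and $(A+\id)^{-1}b_2=b_1+b_2-(A+\id)^{-1}v$. One Krylov space then serves two systems; compare \cite{Osborn}.
\end{enumerate}
\end{rem}

\subsection{The lower bound}

In the example below, one coordinate moves steadily for about $N\approx1/\varepsilon$ iterations and acts as a clock. Every $m$ iterations it presents a new linear system with condition number of order $\kappa m$. Convexity of $h$ allows $m\approx(N\sigma^2)^{1/3}$, and the resulting cost is $(N/m)\sqrt{\kappa m}$.

\begin{teo}\label{teo:lower}
There exist absolute constants $c,\varepsilon_0>0$ with the following property. Let $\kappa\ge1$, $\sigma\in\,]0,1/2]$, and $\varepsilon\in\,]0,\varepsilon_0]$. There is a finite-dimensional instance of Problem~\ref{pro:main}, with fixed $h$ and $x_0$ and a random quadratic $f$, on which every implementation has probability at most $1/10$ of reaching accuracy $\varepsilon$ within $c\,\mathcal N(\kappa,\sigma,\varepsilon)$ calls.
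\end{teo}

\begin{proof}
\emph{The instance.} Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$ and has support in $]-2,2[$. Fix a bounded smooth function $\psi\colon\R\to\R$ with $\psi(s)=s$ on $[-2,2]$, $0\le\psi'\le1$, and $|\psi''|\le1/4$. Let $C_0\ge100$ be a large absolute constant and put
\[
N=\Big\lfloor\frac1{5\varepsilon}\Big\rfloor,\quad a=2000\,\sigma,\quad
\mu=\min\Big\{\frac14,(Na^2)^{-1/3}\Big\},\quad m=\frac{C_0}\mu,\quad k=\Big\lfloor\frac N{4m}\Big\rfloor .
\]
For small $\varepsilon_0$ we have $m\le N/4$ and $\mu a\le(a/N)^{1/3}\le1/4$. In particular, $k\ge N/(8m)$.

Take $A$ and $b_1,\dots,b_k$ from Proposition~\ref{prop:sum}, with $K=\kappa/\mu$ and $M=\lfloor k\sqrt K/6\rfloor$. Set $Q=\mu(A-\id)$ and $c_i=N+(4i-2)m$. For $x=(t,\xi)\in\R\times\R^d$, define
\begin{gather*}
f(x)=\tfrac12\scal{Q\xi}{\xi},\qquad h(x)=\frac{t^2}{2N}+\frac\mu2\|\xi\|^2-w(x),\\
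w(x)=\mu a^2\sum_{i=1}^k\chi\Big(\frac{t-c_i}m\Big)\,\psi\Big(\frac{\scal{b_i}{\xi}}a\Big).
\end{gather*}
Then $f$ is convex and $\|Q\|\le\kappa$.

The terms of $w$ have disjoint supports, contained in $\{N<t<2N\}$. Let $H=\operatorname{diag}(1/N,\mu\,\id)$, and note that $N\mu a^2/m^2\le C_0^{-2}$. At any point, $H^{-1/2}\nabla^2w\,H^{-1/2}$ vanishes outside one $2\times2$ block. The diagonal entries of this block have moduli $O(C_0^{-2})$ and at most $1/4$, and its other entries are $O(C_0^{-1})$. For large $C_0$, therefore,
\[
\tfrac12H\preceq\nabla^2h\preceq\tfrac32H\preceq\id
\qquad\text{and}\qquad|\partial_tw|=O\big(m/(C_0^2N)\big)\le\tfrac12 .
\]
The minimizer of $F$ is $0$. We start at $x_0=(2N,0)$ and ask for accuracy $2N\varepsilon<1/2$. Replacing $h$ by $h(2N\,\cdot)/(2N)^2$ and dividing all points by $2N$ restores the normalization of Problem~\ref{pro:main}.

\emph{The clock.} Consider a run that reaches this accuracy, and write $x_n=(t_n,\xi_n)$. Since $f$ does not depend on $t$, the first coordinate of $x_n-Tx_n$ is $t_n-t_{n+1}=\partial_th(x_n)$. It lies in $[1/2,5/2]$ as long as $t_n\in[N,2N]$. The run thus lasts at least until the first index $n_1$ with $t_{n_1}<N$, and
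\begin{equation}\label{eq:n1}
2N/5\le n_1\le3N .
\end{equation}

\emph{The size of the errors.} Let $\pi_n$ and $r_n$ be the $\R^d$-components of $p_n$ and $e_n$, and put $s_n=\nabla_\xi w(x_n)$. Then $\|s_n\|\le\mu a$, $\pi_n=\xi_{n+1}+r_n$, and
\begin{equation}\label{eq:rec}
(\id+Q)\xi_{n+1}=(1-\mu)\xi_n+s_n-Qr_n .
\end{equation}
Write $\xi_n=\xi_n^s+\xi_n^r$, where the two terms are the responses of this linear recurrence to $(s_n)$ and $(r_n)$, starting from zero. By induction, $\|\xi_n^s\|\le a$.

On the eigenspace of $Q$ for an eigenvalue $q$, we have
\[
\xi=\alpha*(s-qr)\qquad\text{and}\qquad \xi_n-\pi_n=\frac{(q+\mu)\xi_n-s_n-r_n}{1+q}.
\]
Here $\alpha_j=(1-\mu)^{j-1}(1+q)^{-j}$ for $j\ge1$, and this kernel has sum $1/(q+\mu)$. Hence the kernels that map $r$ to $\xi$, $r$ to $\xi-\pi$, and $s$ to $\xi-\pi$ have $\ell^1$ norms at most $1$, $1$, and $2$, respectively.

Let $\|\cdot\|_2$ denote the $\ell^2$ norm over $0\le n<n_1$. The first coordinate of $x_n-p_n$ is $t_n-t_{n+1}$ minus that of $e_n$. Young's inequality therefore gives
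\[
\|\xi^r\|_2\le\|e\|_2\qquad\text{and}\qquad
\|x-p\|_2\le\big(\tfrac52+2\mu a\big)\sqrt{n_1}+\|e\|_2\le3\sqrt{n_1}+\|e\|_2 .
\]
The test now yields $\|e\|_2\le6\sigma\sqrt{n_1}$. Consequently,
\begin{equation}\label{eq:ms}
\sum_{n<n_1}\big(\|r_n\|^2+\|\xi_n^r\|^2\big)\le216\,\sigma^2N .
\end{equation}

\emph{The run solves most of the systems.} The sets $I_i=\{n<n_1: |t_n-c_i|\le m\}$ are disjoint intervals of integers with $|I_i|\ge m/2$. Call $i$ good if
\[
\sum_{n\in I_i}\big(\|r_n\|^2+\|\xi_n^r\|^2\big)\le|I_i|a^2/100 .
\]
By \eqref{eq:ms}, at most $43200\,\sigma^2N/(ma^2)\le k/8$ indices are not good. Put $y_i=0$ for these.

Let $i$ be good. All but at most $|I_i|/100$ of the indices $n\in I_i$ satisfy $\|\xi_n\|\le2a$, and hence $s_n=\mu ab_i$. For the others, $\|s_n-\mu ab_i\|\le\mu a$. Let $n'$ and $n''$ be the first and last indices in $I_i$ with $\|\xi_n\|\le2a$. Then $\ell:=n''-n'\ge0.9|I_i|$. Equation \eqref{eq:rec} can be written as
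\[
\mu A\pi_n=s_n+(1-\mu)(\xi_n-\xi_{n+1})+\mu r_n .
\]
Sum it over $n'\le n<n''$ and put $y_i=(a\ell)^{-1}\sum_{n'\le n<n''}\pi_n$. Since $\sum_{n\in I_i}\|r_n\|\le|I_i|a/10$, we obtain
\[
\|Ay_i-b_i\|\le\frac{|I_i|}{100\,\ell}+\frac4{\mu\ell}+\frac{|I_i|}{10\,\ell}
\le\frac1{90}+\frac9{C_0}+\frac19<\frac13 .
\]
It follows that $k^{-1}\sum_i\|Ay_i-b_i\|^2\le1/8+1/9<1/4$.

Each call can be simulated with one product by $A$, and the vectors $y_i$ lie in the span of the vectors that were multiplied. By Proposition~\ref{prop:sum}, the probability of such a run using at most $k\sqrt K/6$ calls is at most $1/10$. Finally,
\[
k\sqrt K\ge\frac{N\sqrt{\kappa\mu}}{8C_0}
=\frac{\sqrt\kappa}{8C_0}\min\Big\{\frac N2,\frac{N^{5/6}}{a^{1/3}}\Big\},
\]
and every such run makes at least $2N/5$ calls by \eqref{eq:n1}.
\end{proof}

\begin{rem}
In the normalized example, $F(x_n)-\min F\ge1/(16N)$ for $n<n_1$. The lower bound therefore also holds, with other constants, for the criterion $F(x_n)-\min F\le\varepsilon$. Its term containing $\sqrt\kappa$ remains valid if $\nabla f(p_n)$ may be formed at no cost as a linear combination of stored gradients.
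\end{rem}

\subsection{A matching implementation}

We predict a long stretch of the trajectory by one proximal step on $F$ and then fill in the intermediate points. Define the \emph{defect} of a finite sequence $P_0,\dots,P_\tau$ as
\[
\sum_{j<\tau}\|P_{j+1}-P_j+\nabla f(P_{j+1})+\nabla h(P_j)\| .
\]
Suppose that $x_n=P_0$ and that we select $p_{n+j}=P_{j+1}$ for $j<\tau$. Since $\id-\nabla h$ is nonexpansive, induction gives
\begin{equation}\label{eq:track}
\|e_{n+j}\|=\|P_{j+1}-x_{n+j+1}\|\le\text{defect of }(P_0,\dots,P_\tau).
\end{equation}
The pair $(X,TX)$ has defect zero. For longer steps, put
\[
\Delta_\tau(X)=\tau^2\big(\E(X)-\E(J_\tau X)\big).
\]
Quantities of this kind appear in the a posteriori error analysis of gradient flows \cite{NSV}.

Let $\tau\ge2$ be a power of two. The \emph{filling} of the step from $P_0=X$ to $P_\tau=J_\tau X$ is defined by bisection. At level $l=0,\dots,\log_2\tau-1$, put $\lambda_l=4^{-l}\tau$. For each of the $2^l$ dyadic intervals $[a,b]$ of length $2^{-l}\tau$, with midpoint $c$, set
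\begin{equation}\label{eq:fill}
P_c=J_{\lambda_l}\Big(\frac{P_a+P_b}2+\lambda_l\,\frac{\nabla F(P_a)+\nabla F(P_b)}2\Big).
\end{equation}
This is a midpoint in Minty's parametrization of the graph of $\nabla F$. From one level to the next, the number of points doubles and $\sqrt{\kappa\lambda_l}$, which governs the cost of each point, is halved.

\begin{lem}\label{lem:fill}
The filling has defect at most $(1+\log_2\tau)\sqrt{\Delta_\tau(X)}$.
\end{lem}

\begin{proof}
Put $v_j=\nabla F(P_j)$ and $\eta_{a,b}=\scal{v_a-v_b}{P_a-P_b}\ge0$. Write $\eta=\eta_{0,\tau}$ and $\Delta=\Delta_\tau(X)$. Since $P_0-P_\tau=\tau v_\tau$,
\begin{equation}\label{eq:Delta}
\Delta=\tau^2\|v_0-v_\tau\|^2+2\tau\eta .
\end{equation}
In \eqref{eq:fill}, let $w_c=v_c-(v_a+v_b)/2$. Then $P_c=(P_a+P_b)/2-\lambda_lw_c$, and expanding gives
\[
\eta_{a,c}+\eta_{c,b}=\tfrac12\eta_{a,b}-2\lambda_l\|w_c\|^2 .
\]
Hence the numbers $\eta_{a,b}$ at level $l$ sum to at most $2^{-l}\eta$, and $\|w_c\|^2\le\eta_{a,b}/(4\lambda_l)$. By the Cauchy--Schwarz inequality,
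\begin{equation}\label{eq:wc}
\sum_{c\text{ at level }l}\|w_c\|\le2^{l-1}\sqrt{\eta/\tau}.
\end{equation}

Let $\theta_c$ be the tent function of height one on $[a,b]$. Its total variation is $2$, and its values at the integers sum to $2^{-l-1}\tau$. The sequence $(v_j)$ is the affine interpolant of its endpoints plus $\sum_c\theta_cw_c$. The sequence $(P_j)$ is the affine interpolant of its endpoints minus $\sum_c\lambda_l\theta_cw_c$. By \eqref{eq:Delta} and \eqref{eq:wc},
\begin{align*}
\sum_{j<\tau}\|P_{j+1}-P_j+v_{j+1}\|
&\le\frac\tau2\|v_0-v_\tau\|+\sum_l\big(2\lambda_l+2^{-l-1}\tau\big)\,2^{l-1}\sqrt{\eta/\tau}\\
&\le\tfrac12\sqrt\Delta+\tfrac54\sqrt{\tau\eta}\,\log_2\tau\le\big(\tfrac12+\log_2\tau\big)\sqrt\Delta .
\end{align*}
It remains to replace $\nabla h(P_{j+1})$ by $\nabla h(P_j)$. Cocoercivity gives $\|\nabla h(P_{j+1})-\nabla h(P_j)\|^2\le\eta_{j,j+1}$, and $\sum_j\eta_{j,j+1}\le\eta/\tau$. The replacement thus adds at most $\sqrt\eta\le\frac12\sqrt\Delta$.
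\end{proof}

Defects accumulate, so the prediction has to be restarted from the actual iterate. A restart can increase $\E$. We make restarts rare enough that the decrease of $\E$ between them outweighs this increase.

\begin{algo}\label{alg:impl}
Let $\varepsilon\in\,]0,1]$, let $\bar\tau$ be the power of two in $[2/\varepsilon,4/\varepsilon[$, and put
\[
\Lambda=\Big\lceil\log_2\frac{8\kappa}{\sigma\varepsilon}\Big\rceil,\quad
\nu=2048\Lambda^4,\quad S=8\nu\Lambda,\quad\delta=\frac{\sigma\varepsilon}4,\quad\vartheta=\frac\delta{4S\Lambda}.
\]
Repeat the following \emph{phase}, where $X_0$ is the current iterate of \eqref{eq:alg}.
\[
(j=0,\dots,S-1)\quad
\left\lfloor
\begin{array}{l}
\text{set }\tau=1\\
\text{while }\tau<\bar\tau\text{ and }\Delta_{2\tau}(X_j)\le2\vartheta^2,\text{ double }\tau\\
\tau_j=\tau,\quad X_{j+1}=\Phi_\tau X_j\\
\text{let }P_0,\dots,P_\tau\text{ be the filling of this step, or }(X_j,X_{j+1})\text{ if }\tau=1\\
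\text{use }P_1,\dots,P_\tau\text{ as the next }\tau\text{ points }p_n\text{ in \eqref{eq:alg}.}
\end{array}\right.
\]
The maps $T$ and $J_\lambda$ are evaluated by Nesterov's method with error at most $2^{-C_1\Lambda^2}$, where $C_1$ is a large absolute constant.
\end{algo}

\begin{teo}\label{teo:upper}
In the context of Problem~\ref{pro:main}, let $\sigma\in\,]0,1/2]$ and $\varepsilon\in\,]0,1]$. Then Algorithm~\ref{alg:impl} is a deterministic implementation of \eqref{eq:alg} that reaches accuracy $\varepsilon$ with $O(\Lambda^8\mathcal N(\kappa,\sigma,\varepsilon))$ evaluations of $\nabla f$ and $\nabla h$.
\end{teo}

\begin{proof}
\emph{Precision and cost of a step.} Consider a phase with $\|X_0-x^*\|\le1$. In this proof, $(X_j)$ denotes the exact chain from $X_0$ with the lengths $\tau_j$ that the algorithm selects, and $P_j$ denotes a point of an exact filling.

The maps $T$ and $J_\lambda$ are nonexpansive. The map \eqref{eq:fill} is $2^{O(\Lambda)}$-Lipschitz in $(P_a,P_b)$ and is nested at most $\Lambda$ times. All these maps fix $x^*$. Hence the points $X_j$ and $J_{2\tau}X_j$ lie within distance one of $x^*$, and all other points lie within distance $2^{O(\Lambda^2)}$ of it. Evaluation errors are amplified by a factor of at most $2^{O(\Lambda^2)}$. For large $C_1$, the following therefore hold:
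\begin{itemize}
\item each tested value of $\Delta$ is computed with error at most $\vartheta^2$;
\item the computed and exact defects of the phase differ by at most $\delta/4$;
\item the computed final point is within $\delta/4$ of $X_S$.
\end{itemize}
In particular,
\begin{equation}\label{eq:accept}
\Delta_{\tau_j}(X_j)\le4\vartheta^2\ \text{ if }\tau_j\ge2,
\qquad\Delta_{2\tau_j}(X_j)>\vartheta^2\ \text{ if }\tau_j<\bar\tau .
\end{equation}
An evaluation of $J_\lambda$ takes $O(\Lambda^2(1+\sqrt{\kappa\lambda}))$ gradients, and one of $T$ takes $O(\Lambda^2\sqrt\kappa)$. Since $2^l\sqrt{\lambda_l}=\sqrt\tau$, a step of length $\tau$, including the doubling and the filling, costs
\begin{equation}\label{eq:stepcost}
O\big(\Lambda^3(\tau+\sqrt{\kappa\tau})\big).
\end{equation}

\emph{The test holds.} We have $1+\log_2\bar\tau\le\Lambda$. By Lemma~\ref{lem:fill} and \eqref{eq:accept}, the exact defect of the phase is at most $2S\Lambda\vartheta=\delta/2$. By \eqref{eq:track}, $\|e_n\|\le\delta$ throughout the phase, and the last iterate of the phase is within $\delta$ of $X_S$.

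If $\|x_n-Tx_n\|>\varepsilon$, then \eqref{eq:close} gives $\|x_n-p_n\|>\varepsilon/2$, so the test holds at index $n$. By \eqref{eq:fejer} and induction, the test holds until accuracy $\varepsilon$ is reached, and every phase begun before then satisfies $\|X_0-x^*\|\le1$.

\emph{Progress in one phase.} Call a phase complete if accuracy $\varepsilon$ has not been reached by its end. For the $i$th complete phase, let $Y_i=X_S$, $G_i=\E(Y_i)$, and $N_i=\sum_j\tau_j$. The map $\id-T$ is $2$-Lipschitz, and $\|Y_i-TY_i\|\le\sqrt{G_i}$ by \eqref{eq:one1}. Together with Lemma~\ref{lem:chain} for $z=x^*$, this gives
\begin{equation}\label{eq:G}
\varepsilon/2<\varepsilon-2\delta<\sqrt{G_i}\le1/N_i
\qquad\text{and}\qquad F(Y_i)-F(x^*)\le\sqrt{G_i}.
\end{equation}
In particular, every $\tau_j$ in a complete phase is smaller than $\bar\tau$. We claim that, for $i\ge2$,
\begin{equation}\label{eq:progress}
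F(Y_{i-1})-F(Y_i)\ge\frac{N_iG_i}4\qquad\text{and}\qquad G_{i-1}-G_i\ge\frac{\delta^2}{N_i^2}.
\end{equation}
The phase starts within $\delta$ of $Y_{i-1}$, and $\delta^2\le G_i/2$. The first inequality thus follows from Lemma~\ref{lem:chain}.\ref{ch1} with $z=Y_{i-1}$.

For the second, note that the lengths $\tau_j$ take at most $\Lambda$ values. Some value $\tau$ therefore occurs at least $8\nu$ times. After its first $4\nu$ occurrences, Lemma~\ref{lem:chain}.\ref{ch2} gives
\[
\E(X_j)\le G_{i-1}+\frac{\delta^2}{16\nu^2\tau^2}.
\]
Divide the next $4\nu$ occurrences into $\nu$ consecutive groups of four. Each group spans a time of at least $4\tau$ and begins at a point where $\Delta_{2\tau}>\vartheta^2$. By Lemma~\ref{lem:chain}.\ref{ch3} with $\lambda=2\tau$, $\E$ decreases by at least $\vartheta^2/(16\tau^2)$ over each group. Since $\E$ never increases along the chain and $\nu\vartheta^2=2\delta^2/\nu^2$,
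\[
G_{i-1}-G_i\ge\frac1{16\tau^2}\Big(\nu\vartheta^2-\frac{\delta^2}{\nu^2}\Big)
=\frac{\delta^2}{16\nu^2\tau^2}\ge\frac{\delta^2}{N_i^2}.
\]

\emph{The total cost.} Fix $s=2^{l-1}\varepsilon$ with $l\in\N$. The complete phases with $s<\sqrt{G_i}\le2s$ are consecutive. The first of them has $N_i\le1/s$. For the others, \eqref{eq:G} and \eqref{eq:progress} give
\[
\sum N_i\le\frac8s\qquad\text{and}\qquad\sum N_i^{-2}\le\frac{4s^2}{\delta^2}.
\]
By H\"older's inequality,
\[
\sum N_i^{1/2}\le\Big(\sum N_i\Big)^{5/6}\Big(\sum N_i^{-2}\Big)^{1/6}=O\big(s^{-1/2}\delta^{-1/3}\big).
\]
Summing over $l$, and using also $N_i^{1/2}\le N_i$, we obtain over all complete phases
\[
\sum_iN_i=O(\varepsilon^{-1}),\qquad
\sum_iN_i^{1/2}=O\big(\min\{\varepsilon^{-1},\sigma^{-1/3}\varepsilon^{-5/6}\}\big).
\]
There are thus finitely many complete phases, and accuracy $\varepsilon$ is reached by the end of the next one. By \eqref{eq:stepcost}, complete phase $i$ costs $O(S\Lambda^3(N_i+\sqrt{\kappa N_i}))$, and the last phase costs $O(S\Lambda^3(\bar\tau+\sqrt{\kappa\bar\tau}))$. Since $S=O(\Lambda^5)$, the result follows.
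\end{proof}

\begin{rem}
For fixed $\sigma$ and $\kappa\le\varepsilon^{-1/3}$, the bound is $1/\varepsilon$ up to logarithms, as if $\prox_f$ were available at unit cost. The purpose of Algorithm~\ref{alg:impl} is to show that Theorem~\ref{teo:lower} is sharp. Its constants are large, and we do not propose it for numerical use.
\end{rem}

\section{The inexact Condat--V\~u method}\label{sec:pd}

Recurrence \eqref{eq:alg} is a particular case of the explicit inexact forward-backward-half-forward and Condat--V\~u schemes of \cite[Section~4]{MR}. Theorem~\ref{teo:lower} therefore applies to both. For the stopping rule of the tomography experiment in \cite[Section~5.2]{MR}, a stronger bound holds.

Let $L$ be a bounded linear operator and let $g$ be proper, lower semicontinuous, and convex. With unit step-sizes, the scheme of that experiment for minimizing $f+g\circ L+h$ is
\begin{equation}\label{eq:cv}
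(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
\text{find }p_n\text{ such that}\\
\left\lfloor
\begin{array}{l}
e_n=p_n-x_n+\nabla f(p_n)+\nabla h(x_n)+L^*u_n\\
\|e_n\|\le\sigma\sqrt{1-\|L\|^2}\,\|p_n-x_n\|
\end{array}\right.\\
x_{n+1}=p_n-e_n\\
u_{n+1}=\prox_{g^*}\big(u_n+L(p_n+x_{n+1}-x_n)\big).
\end{array}\right.
\end{equation}
Unlike the general primal-dual test of \cite{MR}, this test omits the dual displacement. Implementations are defined as in Definition~\ref{def:impl}, with $g$, $L$, and $u_0$ also known.

\begin{teo}\label{teo:cv}
Let $\kappa\ge1$, $\sigma\in\,]0,1/6]$, and let $N\ge1$ be an integer. There is a finite-dimensional instance with $h=\frac12\|\cdot\|^2$, $\|L\|=1/2$, a fixed real-valued polyhedral $g$, and a random convex quadratic $f$ with $\kappa$-Lipschitz gradient, such that the following hold.
\begin{enumerate}
\item\label{cv1} Every run of \eqref{eq:cv} satisfies $\|u_{n+1}-u_n\|\ge R/(6N)$ for all $n<N$, where $R>0$ is the distance from $(x_0,u_0)$ to the set of primal-dual solutions.
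\item\label{cv2} Every implementation has probability at most $1/10$ of completing $N$ iterations within $N\sqrt\kappa/6$ calls.
\end{enumerate}
\end{teo}

\begin{proof}
Take $A$ and $b_0,\dots,b_{N-1}$ from Proposition~\ref{prop:sum} with $K=\kappa$, $k=N$, and $M=\lfloor N\sqrt\kappa/6\rfloor$. Put $b_N=0$. Define $f(x)=\frac12\scal{(A-\id)x}{x}$ and $Lx=(0,x/2)\in\R\times\R^d$. For $0\le j\le N$, let
\[
a_j=21N^{3/2}(1+1/N)^{-j}\qquad\text{and}\qquad\bar u_j=(a_j,-2b_j).
\]
Then $a_j-a_{j+1}=a_{j+1}/N\ge a_0/(3N)=7\sqrt N$ for $j<N$. Set
\[
g(y)=\max_{1\le j\le N}\Big(\scal{\bar u_j}{y}-\frac{a_j^2}{2N}\Big),\qquad(x_0,u_0)=(0,\bar u_0).
\]

We prove by induction that $u_n=\bar u_n$ and $\|x_n\|\le3/2$ for $n\le N$. Suppose that this holds for some $n<N$. Then $e_n=Ap_n-b_n$, so $\|p_n\|\le1+\|e_n\|$. The test gives $\|e_n\|\le(5/2+\|e_n\|)/6$, that is,
\begin{equation}\label{eq:cvres}
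\|Ap_n-b_n\|\le1/2 .
\end{equation}
Hence $\|p_n\|\le3/2$. The point $x_{n+1}=A^{-1}b_n-(\id-A^{-1})e_n$ also has norm at most $3/2$.

Put $y=\bar u_n-\bar u_{n+1}+L(p_n+x_{n+1}-x_n)$. Then $y=(a_{n+1}/N,y')$ with $\|y'\|\le2\sqrt2+9/4<6$. The $j$th term in the definition of $g(y)$ equals
\[
\frac{a_{n+1}^2}{2N}-\frac{(a_j-a_{n+1})^2}{2N}-2\scal{b_j}{y'}.
\]
For $j\ne n+1$, we have $(a_j-a_{n+1})^2/(2N)\ge49/2$, whereas the last term varies by less than $24$ with $j$. The maximum is thus attained at $j=n+1$. Therefore $\bar u_{n+1}\in\partial g(y)$, which is equivalent to $u_{n+1}=\bar u_{n+1}$. This completes the induction.

Item \ref{cv2} follows from \eqref{eq:cvres} and Proposition~\ref{prop:sum}. For item \ref{cv1}, a primal-dual solution $(x^*,u^*)$ exists because the objective is real-valued and strongly convex. For every such solution, $u^*$ lies in the convex hull of $\bar u_1,\dots,\bar u_N$ and $x^*=-A^{-1}L^*u^*$. Hence $0<R\le a_0+5\le2a_0$, whereas $\|u_{n+1}-u_n\|\ge a_0/(3N)$.
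\end{proof}

On this instance, reducing the displacement below $\varepsilon R$ takes at least of the order of $\sqrt\kappa/\varepsilon$ calls when $N\approx1/(7\varepsilon)$. Solving each subproblem afresh is then optimal up to a logarithmic factor.

\section{Conclusion}\label{sec:conclu}

For smooth convex minimization with a constant step-size as in Problem~\ref{pro:main} and $\sigma\le1/2$, the relative-error forward-backward iteration has oracle complexity \eqref{eq:N} up to logarithmic factors. This is the limit of what can be gained by changing the inner solver. The lower bounds use dimensions that grow with the number of calls, and they do not cover variable step-sizes or the projection variants of \cite{MR}. For the primal-dual scheme with the full test of \cite{MR}, Theorem~\ref{teo:lower} gives a lower bound, but we have not determined the exact complexity.

\end{document}
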